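# Linking Users Across Domains with Location Data: A Proof from a Single Coincidence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Riederer, Kim, Chaintreau, Korula and Lattanzi link accounts across two location datasets by a maximum weight matching. Their main result is that, under a Poisson model of visits, the true matching has the highest expected weight by an explicit margin, even when the series defining the weights are truncated. We give a short, self-contained proof. The margin follows from the inequality $\ln z\le z-1$ and the probability of one observation: a single record in each domain. We obtain the original margin and truncation bounds whenever the visit rate per bin is at most $1/2$. This covers all rates allowed by the original proofs, whose margin argument assumes a rate below $1/32$. We also show that both bounds are false without some restriction on the rate, although for untruncated weights a positive margin exists at every positive rate.

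## 1. INTRODUCTION

A person who uses two services will sometimes leave a record in both at the same place and time. If visits to that place are rare, two strangers will seldom do the same. Riederer et al. [9] turned this observation into a reconciliation algorithm and analyzed it in two steps. Their Lemma 2, the heart of the analysis, separates the expected scores of true and false pairs. Their Theorem 1 controls the error made in computing the scores.

The proof of that lemma does not follow the intuition above. It distinguishes only between bins with no record and all other bins. This produces two terms of opposite sign, and comparing them takes a long chain of substitutions and Taylor estimates. In this paper we ask whether the coincidence alone accounts for the margin. It does, and this leads to the following contributions.

- **A proof of the margin in a few lines**, for visit rates $\lambda\le1/2$. We bound the expected score below by a sum of nonnegative terms and keep one of them.
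- **A proof of the truncation theorem**, also for $\lambda\le 1/2$, in which one tail estimate handles all three series.
- **An account of the hypotheses.** The two statements are printed in [9] with no condition on $\lambda$, and in that form they are false (Section 5). Their proofs assume $\lambda<1/2$ for the theorem and $\lambda<p_1^2p_2^2/(8(p_1+p_2)^2)\le 1/32$ for the lemma, where $p_1,p_2$ are the recording probabilities. Our condition covers both ranges, with no loss in the constants.

We keep the numbering of [9] for these two statements, but use none of that paper's results.

## 2. RELATED WORK

The model, the algorithm and the statements we reprove are due to [9]. That is the closest earlier work, and it contains the only earlier proof of these statements that we know. Kim [7] later used the algorithm as an experimental baseline. Two other lines of work are relevant.

*Database alignment* asks when a maximum likelihood matching is correct with high probability. Thresholds are known for finite alphabets [5] and for Gaussian features [6]. They are expressed through information measures of a true pair, whereas the task here is to bound such a measure in a specific model.

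*Information in Poisson counts* has been studied in several fields. The counts of a true pair follow the classical bivariate Poisson law [3]. Brougham and Barnett [2] compute the mutual information of such counts when each is reduced to zero or nonzero. Splitting a divergence into nonnegative terms, as we do, is the textbook proof of Gibbs' inequality, and it is applied to pairs of mixed Poisson counts in [1]. The scale $\lambda\ln(1/\lambda)$ that we encounter is familiar from the Poisson channel at low power [8]. Our contribution is the observation that one term of this decomposition already gives the margin of [9].

## 3. LOCATION-BASED RECONCILIATION

### 3.1 Problem Formulation

Two domains have account sets $U$ and $V$, each of size $n$. An unknown bijection $\sigma_I:U\to V$ pairs the accounts that have the same owner. Space and time are divided into $B$ bins $(\ell,t)$. For each bin we observe the numbers of records $A_1(u,\ell,t)$ and $A_2(v,\ell,t)$ of all accounts $u\in U$ and $v\in V$. The goal is to recover $\sigma_I$.

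### 3.2 Mobility Model and Assumptions

Each user visits bin $(\ell,t)$ a Poisson number of times with mean $\lambda_{\ell,t}$. Each visit is recorded in domain $j$ with probability $p_j$. All these choices are independent. We assume throughout that $\lambda_{\ell,t}>0$ and $p_1,p_2\in(0,1]$, since otherwise the bin carries no information.

For a fixed bin we drop the subscripts $\ell,t$ and write

$$q_j=1-p_j,\qquad s=p_1+p_2-p_1p_2\le 1,\qquad c=\lambda p_1p_2\le\lambda .$$

By Poisson thinning, $A_j$ is Poisson with mean $\lambda p_j$, and the number of a user's visits recorded in at least one domain is Poisson with mean $\lambda s$. Note that $\lambda p_1+\lambda p_2=\lambda s+c$.

Let $X(a_1,a_2)$ be the probability of the counts $(a_1,a_2)$ for a true pair, that is, when $v=\sigma_I(u)$. For a false pair this probability is $Y(a_1,a_2)=P[A_1=a_1]\,P[A_2=a_2]>0$.

## 4. ALGORITHM AND ANALYSIS

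### 4.1 Algorithm

Let $\phi=X/Y$. The algorithm of [9] sets

$$\mathrm{Score}(u,v,\ell,t)=\ln\phi_{\ell,t}\big(A_1(u,\ell,t),A_2(v,\ell,t)\big),$$

with $\ln 0=-\infty$. The weight of an edge $(u,v)$ is the sum of its scores over all bins. The output is a matching $\sigma$ of maximum total weight $W(\sigma)$. The ratio $\phi$ can be computed in two ways (with $0^0=1$).

**LEMMA 1.** *(i) We have $\phi(a_1,a_2)=e^{\lambda}S/(S_1S_2)$, where*

$$S=\sum_{k\ge\max(a_1,a_2)}\frac{\lambda^k}{k!}\binom{k}{a_1}\binom{k}{a_2}q_1^{k-a_1}q_2^{k-a_2},\qquad S_j=\sum_{k\ge a_j}\frac{\lambda^k}{k!}\binom{k}{a_j}q_j^{k-a_j}.$$

*(ii) We also have*

$$\phi(a_1,a_2)=e^{c}\sum_{i=0}^{\min(a_1,a_2)}\binom{a_1}{i}\binom{a_2}{i}\frac{i!}{\lambda^{i}}\,q_2^{a_1-i}q_1^{a_2-i}.$$

PROOF. Conditioning on the number $k$ of visits gives $X=e^{-\lambda}p_1^{a_1}p_2^{a_2}S$ and $P[A_j=a_j]=e^{-\lambda}p_j^{a_j}S_j$, which proves (i). The numbers of visits recorded in both domains, only in the first, and only in the second are independent Poisson variables with means $c$, $\lambda p_1q_2$ and $\lambda p_2q_1$. Summing over the value $i$ of the first and dividing by $Y$ proves (ii). □

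Formula (i) is the one truncated in [9]. Formula (ii) comes from the classical expression for the bivariate Poisson law [3]. It shows that an implementation can avoid truncation altogether, but we do not use it below.

### 4.2 Relation to Maximum Likelihood

By independence, the probability of the data under a bijection $\sigma$ is the product of $X$ over matched pairs and bins. The corresponding product of $Y$ does not depend on $\sigma$, and the ratio of the two is $e^{W(\sigma)}$. Hence, as observed in [9], the heaviest bijection is the most likely one.

### 4.3 Proof of Correctness

We first state the truncation theorem, which is proved in the appendix.

**THEOREM 1.** *Let $\lambda\le1/2$ and $C\ge e^7$. Define $\phi'(a_1,a_2)$ from formula (i) by keeping at least $\max\{\ln C,\,2\max(a_1,a_2)\}$ initial terms of $S$, and at least $\ln C$ initial terms of each of $S_1$ and $S_2$. Then*

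$$\left(1-\tfrac1C\right)\phi\;\le\;\phi'\;\le\;\left(1+\tfrac1C\right)\phi .$$

We now come to the main step. Let $I$ denote the expected score of a true pair in a fixed bin. It is finite, because $1-1/\phi\le\ln\phi\le-\ln Y=O(1+a_1^2+a_2^2)$ and both bounds are integrable under $X$.

**LEMMA 2.** *For every $\lambda>0$, a false pair has expected score at most $0$ and a true pair has expected score $I>0$. If $\lambda\le1/2$, then*

$$I\;>\;\tfrac12(\lambda p_1p_2)^2\;\ge\;\lambda p_1^2p_2^2K,\qquad\text{where } K=\tfrac12\lambda(p_1+p_2-p_1p_2)^2 .$$

PROOF. Since $\ln z\le z-1$, a false pair has expected score $\sum Y\ln\phi\le\sum(X-Y)=0$.

The same inequality, applied to $1/z$, shows that $\psi(z)=\ln z-1+1/z$ is nonnegative. Also, $\psi$ increases on $[1,\infty)$, as $\psi'(z)=(z-1)/z^2$. Summing over the outcomes with $X>0$ gives $\sum X\psi(\phi)=I-1+\sum Y\le I$. So each such outcome yields a lower bound:

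$$I\;\ge\;X(a_1,a_2)\,\psi\big(\phi(a_1,a_2)\big).\tag{1}$$

In particular $I>0$, because $\phi(0,0)=e^{-\lambda s}/e^{-\lambda s-c}=e^c>1$.

Now consider the outcome $(1,1)$. A true pair produces it whenever exactly one visit is recorded and that visit appears in both domains. Therefore

$$X(1,1)\ge\lambda se^{-\lambda s}\cdot\frac{p_1p_2}{s}=ce^{-\lambda s},\qquad Y(1,1)=\lambda c\,e^{-\lambda s-c},\qquad \phi(1,1)\ge\frac{e^c}{\lambda}.\tag{2}$$

Let $\lambda\le1/2$. Then $X(1,1)\ge ce^{-1/2}>\frac35c$. Using $e^{-c}\ge1-c$, then $\ln2>\frac23$, and finally $c\le\frac12$, we get

$$\psi(\phi(1,1))\;\ge\;\psi(2e^c)\;=\;\ln2+c-1+\tfrac12e^{-c}\;>\;\tfrac16+\tfrac c2\;\ge\;\tfrac56c .$$

By (1), $I>\frac35c\cdot\frac56c=\frac12c^2\ge\frac12c^2s^2=\lambda p_1^2p_2^2K$. □

The guarantee for matchings follows by linearity of expectation. Write

$$G=\sum_{\ell,t}I_{\ell,t},\qquad \Gamma=\tfrac12p_1^2p_2^2\sum_{\ell,t}\lambda_{\ell,t}^2 ,$$

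and let $W'$ denote weights computed with $\phi'$ in place of $\phi$.

**THEOREM 2.** *Let $\sigma$ be a fixed matching, perfect or not, that misses exactly $k\ge1$ true pairs. Then*

$$E[W(\sigma_I)]-E[W(\sigma)]\ge kG>0 .$$

*If every $\lambda_{\ell,t}\le1/2$, then $G>\Gamma$, and for $C\ge e^7$,*

$$E[W'(\sigma_I)]-E[W'(\sigma)]>k\Big(\Gamma-\frac{2B}{C-1}\Big).$$

*The right side is at least $k\Gamma/2$ once $C\ge1+4B/\Gamma$.*

PROOF. Edges common to both matchings cancel. There remain $k$ true edges of $\sigma_I$, each of expected weight $G$, and at most $k$ false edges of $\sigma$, each of expected weight at most $0$. Lemma 2 gives $G>0$, and $G>\Gamma$ when all rates are at most $1/2$.

By Theorem 1, truncation changes an edge weight by an amount between $B\ln(1-1/C)$ and $B\ln(1+1/C)$. The difference therefore shrinks by at most $kB\ln\frac{C+1}{C-1}\le\frac{2kB}{C-1}$. □

## 5. COMPARISON AND CASE STUDIES

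### 5.1 Prior Arguments

*Merging outcomes.* The proof in [9] starts from

$$I\ge X(0,0)\ln\frac{X(0,0)}{Y(0,0)}+(1-X(0,0))\ln\frac{1-X(0,0)}{1-Y(0,0)} .$$

The second term is negative, and it nearly cancels the first when $p_1,p_2$ are small. Section 9.2 of [9] is devoted to their sum, and the condition tying $\lambda$ to $p_1,p_2$ enters there. Inequality (1) has no negative term, so this step disappears.

*Pinsker's inequality.* A natural shortcut is the bound $I\ge2(X(0,0)-Y(0,0))^2$, a case of Pinsker's inequality [4]. It yields the margin for small $\lambda$, but it relies on a further theorem, and it falls short at $\lambda=1/2$, $p_1=p_2=1$. It is also only quadratic in $\lambda$. In contrast, (1) and (2) give

$$I\;\ge\;\lambda p_1p_2\,e^{-\lambda}\left(\ln\tfrac1\lambda-1+\lambda\right)\qquad\text{for }\lambda\le1,$$

which has order $\lambda\ln(1/\lambda)$ as $\lambda\to0$.

### 5.2 Large Visit Rates

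*The explicit margin needs a restriction.* Take $p_1=p_2=1$ and $\lambda=3$, and let $\pi_k$ be the Poisson probabilities. Then $I=\sum_k\pi_k\ln(1/\pi_k)$. Applying $\ln z\le z-1$ to $z=2^{-k-1}/\pi_k$ gives

$$I\le\sum_k\pi_k(k+1)\ln2=4\ln2<\tfrac92=\lambda p_1^2p_2^2K .$$

*So does the truncation bound.* Take $a_1=a_2=0$ and $p_1=p_2=1/2$, and fix $C$ and the numbers of terms kept. Then $\phi=e^{\lambda/4}$, while $\phi'$ is $e^\lambda$ times a positive rational function of $\lambda$. Hence $\phi'/\phi\to\infty$ as $\lambda\to\infty$.

We do not claim that $1/2$ is the largest admissible rate for either statement.

## 6. CONCLUSION

When visit rates are at most $1/2$, the expected advantage of the true matching claimed in [9] comes from a single outcome, in which each domain holds one record in the same bin. Like the original, this guarantee concerns expected weights. Recovery with high probability is a separate question, studied in [5, 6]. Inequality (1) does not depend on the Poisson assumption, so it may also be useful for richer models of mobility.

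## 8. APPENDIX

### 8.1 Proof of Theorem 1

As in [9], we compare the tail of each series with its first term. We need one estimate: for integers $a\ge0$ and $m\ge\max\{7,2a\}$,

$$\sum_{i\ge m}\frac{2^{a-1}}{i!}\;\le\;\frac87\cdot\frac{2^{\lfloor m/2\rfloor-1}}{m!}\;<\;e^{-m}.\tag{3}$$

The first inequality holds because $a\le\lfloor m/2\rfloor$ and successive terms have ratio at most $1/8$. For the second, the middle expression equals $1/1102.5$ at $m=7$, whereas $e^7<1097$. Each increment of $m$ multiplies it by at most $2/8<1/e$.

By symmetry assume $a=a_1\ge a_2$, and put $d=a_1-a_2$. Let $t_i$ be the term of $S$ with $k=a+i$. For $i\ge1$,

$$t_i=t_0\,(\lambda q_1q_2)^i\binom{a+i}{i}\frac{d!}{(d+i)!}\;\le\;t_0\cdot2^{-i}\cdot2^{a+i-1}\cdot\frac1{i!}\;=\;t_0\,\frac{2^{a-1}}{i!}.$$

The truncated sum $S'$ keeps $m\ge\max\{\ln C,2a\}$ terms, and $\ln C\ge7$. By (3) it omits at most $t_0/C$, so

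$$\left(1-\tfrac1C\right)S\le S'\le S .$$

In $S_j$, the term with $k=a_j+i$ is the first term multiplied by $(\lambda q_j)^i/i!$. For $i\ge1$ this factor is at most $\frac18\cdot2^{2}/i!$. By (3) with $a=3$, the truncated sum $S_j'$ omits at most $1/(8C)$ times its first term, so

$$S_j'\le S_j\le\left(1+\tfrac1{8C}\right)S_j' .$$

Substituting these bounds into $\phi'=e^\lambda S'/(S_1'S_2')$ gives

$$\left(1-\tfrac1C\right)\phi\;\le\;\phi'\;\le\;\left(1+\tfrac1{8C}\right)^2\phi\;\le\;\left(1+\tfrac1C\right)\phi .\qquad\square$$
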